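\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage[mathscr]{eucal}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathscr{K}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sX}{\mathcal{X}}

\begin{document}
\title{Proving That Dynamic Safety Margins Are\\ Control Barrier Functions with One Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Freire and Nicotra: dynamic safety margins (DSMs) are control barrier functions (CBFs) in the joint state-reference space. As in their work, the margin is continuously differentiable, its safe set is compact, and the prestabilizing controller is continuous. The existing proofs obtain the required class $\cK$ function through set-valued maps, Berge's maximum theorem, and a separate majorization step. Here, that function is given by one formula, which is verified with a squeeze estimate, uniform continuity, and a substitution. Apart from a linear term, the formula is at most twice any concave class $\cK$ function that is valid for the prestabilized system. An example shows that a linear function does not always suffice.
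\end{abstract}

\section{Introduction}
A safety filter built on a control barrier function (CBF) \cite{ames} lets each safety margin decrease no faster than a class $\cK$ function $\alpha$ of its current value. The filter is well defined only if, at every safe state, one admissible input meets all of these requirements at once. This is hard to guarantee when there are several constraints and the input is limited.

Freire and Nicotra \cite[Theorem 4]{fn} showed that the guarantee is supplied by a differentiable version of the dynamic safety margins (DSMs) used in explicit reference governors \cite{erg}, once the reference is treated as a state. Their input is easy to describe: apply the prestabilizing controller and hold the reference still. The substance of the proof is the existence of $\alpha$, since the definition of a DSM restricts the rate of decrease only where the margin is zero. In this work, we prove their theorem in full by writing $\alpha$ down.

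\subsection{Related Works}
The proof in \cite{fn} develops an argument of Ames, Xu, Grizzle and Tabuada \cite[Proposition 3]{ames}. For each channel of the margin and each level $c$, it takes the worst rate of decrease $\hat{\alpha}_i(c)$ over the safe points where that channel is at most $c$. Three steps follow. First, this set of points is shown to be upper and lower hemicontinuous in $c$ at zero. Second, Berge's maximum theorem \cite{berge} gives continuity of $\hat{\alpha}_i$ at zero. Third, since $\hat{\alpha}_i$ may jump elsewhere, it is replaced by a class $\cK$ upper bound, whose existence is stated without proof.

In \cite[Corollary 1]{backup}, the same steps are applied to trajectory-based margins. In \cite[Theorem 4]{robust}, the theorem is extended to bounded disturbances. That proof, the most recent one known to us, dispenses with lower hemicontinuity, but it retains the set-valued maps and Berge's theorem and cites a lemma for the third step.

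Other arguments apply under additional hypotheses. In \cite[Lemma 2]{ames}, a strict boundary inequality yields a linear $\alpha$. In \cite[Theorem 3]{konda}, a locally Lipschitz comparison function is obtained for a twice differentiable scalar barrier whose gradient does not vanish on the boundary. In \cite[Corollary 3]{fn} and \cite[Proposition 1]{nakano}, the margins are Lyapunov-based and never decrease under a constant reference, so every $\alpha$ works. None of these hypotheses is part of the definition of a DSM.

Two ingredients of our proof are borrowed. The choice of input is that of \cite{fn}. The weight $c/(c+s)$ is a known device for building majorants: the transform $\sup_{s>0} c\,\varphi(s)/(c+s)$ of a function $\varphi$ is studied by Protasov and Shirokov \cite{ps}, and it is comparable to the quasiconcave majorant $\sup_{s>0}\min\{1,c/s\}\varphi(s)$ familiar from interpolation theory (see, e.g., \cite{bk}). Our observation is that this weight, applied directly on the safe set, makes $\hat{\alpha}_i$ and the three steps above unnecessary. Our proofs do not invoke any result from these works.

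\subsection{Contributions}
This paper offers the following:
\begin{itemize}
  \item We give a self-contained proof of \cite[Theorem 4]{fn} with an explicit $\alpha$. It covers any finite number of constraints and needs no convexity, constraint qualification, or relative degree condition.
  \item We show that $\alpha(c) \leq c + 2\sigma(c)$ for every concave, nondecreasing $\sigma \geq 0$ that bounds the rate of decrease of the margin along the prestabilized system.
\end{itemize}

Section \ref{sec:prelim} fixes the definitions; Section \ref{sec:main} contains the proof and the bound on $\alpha$; Section \ref{sec:examples} applies the formula to two examples; Section \ref{sec:conclusion} closes with a summary.

\subsection{Notation}
Bold symbols are vectors, and inequalities between vectors hold componentwise. We write $\cK$ for the set of continuous, strictly increasing maps $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. The index $i$ always ranges over $\{1,\ldots,n_c\}$, and $\bm{z}=(\bm{x},\bm{v})$ abbreviates a state-reference pair.

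\section{Preliminaries}\label{sec:prelim}
We work in the setting of \cite{fn}. The plant is
\begin{equation}\label{eq:sys}
  \dot{\bm{x}} = f(\bm{x}) + g(\bm{x})\bm{u},
\end{equation}
with $f$ and $g$ locally Lipschitz. The admissible states and inputs form closed sets $\sX\subset\R^n$ and $\sU\subset\R^m$.

\subsection{Control Barrier Functions}
A vector-valued CBF asks one input to serve all of its channels, which is the control-sharing property of \cite{xu}.

\begin{definition}[{\cite[Definition 2]{fn}}]\label{def:cbf}
Let $h:\sD\to\R^{n_c}$ be continuously differentiable, with safe set $\sC=\{\bm{x}\in\sD \mid h(\bm{x})\geq 0\}$. We call $h$ a \emph{control barrier function} if, for some $\alpha\in\cK$, every $\bm{x}\in\sC$ admits an input $\bm{u}\in\sU$ with
\begin{equation}\label{eq:cbf}
  \frac{\partial h_i}{\partial\bm{x}}\big(f(\bm{x})+g(\bm{x})\bm{u}\big) \geq -\alpha\big(h_i(\bm{x})\big) \quad \text{for all } i.
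\end{equation}
\end{definition}

\subsection{Dynamic Safety Margins}
Each reference $\bm{v}\in\R^l$ selects an equilibrium pair $\big(\bar{x}(\bm{v}),\bar{u}(\bm{v})\big)$ of \eqref{eq:sys}. A continuous prestabilizing controller $\pi:\R^n\times\R^l\to\R^m$ makes $\bar{x}(\bm{v})$ asymptotically stable for
\begin{equation}
  \dot{\bm{x}} = f_\pi(\bm{x},\bm{v}) \triangleq f(\bm{x})+g(\bm{x})\pi(\bm{x},\bm{v}),
\end{equation}
with a region of attraction $\sD_{\bm{v}}$. The set $\tilde{\sD}=\{(\bm{x},\bm{v}) \mid \bm{x}\in\sD_{\bm{v}}\}$ is taken to be open. The admissible references and state-reference pairs are
\begin{align*}
  \sV &= \{\bm{v}\in\R^l \mid \bar{x}(\bm{v})\in\sX,~\bar{u}(\bm{v})\in\sU\},\\
  \tilde{\sX} &= \{(\bm{x},\bm{v})\in\sX\times\sV \mid \pi(\bm{x},\bm{v})\in\sU\}.
\end{align*}

\begin{definition}[{\cite[Definition 3]{fn}}]\label{def:dsm}
A \emph{dynamic safety margin} is a continuously differentiable map $\Delta:\tilde{\sD}\to\R^{n_c}$ such that, with $\tilde{\sC}=\{\bm{z}\in\tilde{\sD}\mid\Delta(\bm{z})\geq 0\}$,
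\begin{subequations}
\begin{align}
  &\tilde{\sC}\subset\tilde{\sX}, \label{eq:safe}\\
  &\tilde{\sC} \text{ is compact}, \label{eq:compact}\\
  &\Delta_i(\bm{z})=0 \implies \frac{\partial\Delta_i}{\partial\bm{x}}f_\pi(\bm{z})\geq 0 \quad\text{for all } i. \label{eq:boundary}
\end{align}
\end{subequations}
\end{definition}
\smallskip

\begin{remark}
In \cite{fn}, the controller $\pi$ is described as locally Lipschitz in $\bm{x}$ and continuous in $\bm{v}$, and the proofs of Lemma 1 and Theorem 4 there use it as a jointly continuous function. We understand continuity in the same joint sense. The Lipschitz and stability properties play no role below.
\end{remark}

\section{From Dynamic Safety Margins to an Explicit Barrier Inequality}\label{sec:main}
This section proves the theorem and then estimates the size of the class $\cK$ function that the proof produces.

\subsection{DSMs are CBFs}
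Treating the reference as a state gives the augmented system
\begin{equation}\label{eq:aug}
  \mat{\dot{\bm{x}}\\ \dot{\bm{v}}} = \mat{f(\bm{x})+g(\bm{x})\bm{u}\\ \bm{w}}, \qquad (\bm{u},\bm{w})\in\sU\times\R^l.
\end{equation}
At a point where a margin has value $s>0$ and decreases at rate $d$, we need $\alpha(s)\geq d$. The curve $c\mapsto 2cd/(c+s)$ rises from the origin, passes through $(s,d)$, and never exceeds $2d$. The proof takes the maximum of these curves.

\begin{theorem}[{\bf DSMs are CBFs} {\cite[Theorem 4]{fn}}]\label{thm:main}
In the setting of Section \ref{sec:prelim}, every DSM $\Delta$ is a CBF for the augmented system \eqref{eq:aug}.
\end{theorem}

\begin{proof}
We may assume $\tilde{\sC}\neq\emptyset$. The rate of decrease
\begin{equation}\label{eq:d}
  d_i(\bm{z}) = \max\Big\{0,\,-\frac{\partial\Delta_i}{\partial\bm{x}}f_\pi(\bm{z})\Big\}
\end{equation}
is continuous on $\tilde{\sC}$ and, by \eqref{eq:boundary}, vanishes wherever $\Delta_i$ does. For $c\geq 0$ and $\bm{z}\in\tilde{\sC}$, let
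\begin{equation*}
  q_i(c,\bm{z}) = \frac{2c\,d_i(\bm{z})}{c+\Delta_i(\bm{z})},
\end{equation*}
with $0/0$ read as $0$, and define
\begin{equation}\label{eq:alpha}
  \boxed{\;\alpha(c) = c + \max_{i,\;\bm{z}\in\tilde{\sC}} q_i(c,\bm{z}).\;}
\end{equation}

Each $q_i$ is jointly continuous. This is clear where the denominator is positive. Where the denominator vanishes, so does $d_i$, and continuity follows from $0\leq q_i\leq 2d_i$. By \eqref{eq:compact}, the maximum in \eqref{eq:alpha} therefore exists, and each $q_i$ is uniformly continuous on $[0,b]\times\tilde{\sC}$ for every $b>0$. Since
\begin{equation*}
  |\alpha(c)-\alpha(c')| \leq |c-c'| + \max_{i,\,\bm{z}} |q_i(c,\bm{z})-q_i(c',\bm{z})|,
\end{equation*}
$\alpha$ is continuous. Each $q_i(\cdot,\bm{z})$ is nondecreasing and zero at $c=0$, so $\alpha\in\cK$.

Given $\bm{z}\in\tilde{\sC}$, apply $(\bm{u},\bm{w})=\big(\pi(\bm{z}),0\big)$, which is admissible by \eqref{eq:safe}. Then, for every $i$,
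\begin{equation*}
  -\dot{\Delta}_i \leq d_i(\bm{z}) = q_i\big(\Delta_i(\bm{z}),\bm{z}\big) \leq \alpha\big(\Delta_i(\bm{z})\big),
\end{equation*}
where the equality reads $0=0$ if $\Delta_i(\bm{z})=0$. This is condition \eqref{eq:cbf} for system \eqref{eq:aug}.
\end{proof}

\begin{remark}
The simplification comes from where the level $c$ appears. In $\hat{\alpha}_i(c)$, it determines the set over which one optimizes. This is what calls for hemicontinuity, and it is also what creates the jumps that must be removed afterwards. In \eqref{eq:alpha}, the set is fixed and $c$ enters only through a continuous objective. Berge's theorem then reduces to the one inequality displayed in the proof, and no majorization step is left.
\end{remark}

\begin{remark}
The construction of $\alpha$ uses only that $\Delta_i$ and $d_i$ are nonnegative continuous functions on a compact set, with $d_i=0$ wherever $\Delta_i=0$. Hence it also proves the converse result \cite[Theorem 3, statement 2]{fn}, where $\sC$ is compact and a continuous feedback $\mu:\sC\to\sU$ gives $\dot{h}_i\geq 0$ wherever $h_i=0$: replace $\tilde{\sC}$, $\Delta$, $f_\pi$ by $\sC$, $h$, $f+g\mu$. Likewise, if $f_\pi$ depends continuously on a disturbance in a compact set $\sW$, as in \cite{robust}, and \eqref{eq:boundary} holds on $\tilde{\sC}$ for every disturbance value, then maximizing over $\tilde{\sC}\times\sW$ gives one $\alpha$ that is valid for all disturbances.
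\end{remark}

\subsection{Size of the Class $\cK$ Function}
A larger $\alpha$ lets the state approach the boundary faster, so it is useful to know that \eqref{eq:alpha} is not excessively large. The next result is the usual comparison of such majorants with concave functions. It is not needed for Theorem \ref{thm:main}.

\begin{proposition}\label{prop:size}
Let $\Delta$ be a DSM with $\tilde{\sC}\neq\emptyset$. Suppose that $\sigma:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, and that $d_i\leq\sigma(\Delta_i)$ on $\tilde{\sC}$ for all $i$. Then \eqref{eq:alpha} satisfies
\begin{equation}
  \alpha(c)\leq c+2\sigma(c) \quad\text{for all } c\geq 0.
\end{equation}
\end{proposition}
\smallskip
\begin{proof}
The case $c=0$ is immediate. Concavity and $\sigma(0)\geq 0$ make $\sigma(s)/s$ nonincreasing on $(0,\infty)$. For $c>0$, the bound $d_i\leq\sigma(\Delta_i)\leq\sigma(c+\Delta_i)$ thus gives
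\begin{equation*}
  q_i(c,\bm{z}) \leq 2c\,\frac{\sigma\big(c+\Delta_i(\bm{z})\big)}{c+\Delta_i(\bm{z})} \leq 2\sigma(c).
\end{equation*}
Maximizing over $i$ and $\bm{z}$ proves the claim.
\end{proof}

\section{Examples}\label{sec:examples}
In the first example below, the formula is linear. In the second, no linear function is valid.

\subsection{Lyapunov-based Margins}
The DSMs of \cite[Theorem 7]{fn} have channels $\Delta_i(\bm{z})=\Gamma_i(\bm{v})-V(\bm{z})$, where $\Gamma_i$ is a threshold and $\frac{\partial V}{\partial\bm{x}}f_\pi\leq 0$ on $\tilde{\sD}$. Every $d_i$ is then zero, and \eqref{eq:alpha} returns $\alpha(c)=c$. This agrees with \cite[Corollary 3]{fn}.

\subsection{A Margin with No Linear Bound}
We adapt the barrier of \cite[Example 3]{konda}. Take the scalar plant $\dot{x}=-x+u$ with $\sX=\R$ and $\sU=[-1,0]$. Let $\bar{x}(v)=\bar{u}(v)=\pi(x,v)=v$, so that $\tilde{\sD}=\R^2$ and $\tilde{\sX}=\R\times[-1,0]$. Define
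\begin{equation*}
  \Delta(x,v)=\mat{h(x)\\ 1+v-x\\ -v^2}, \qquad h(x)=\operatorname{sign}(x)\,e^{-1/|x|},
\end{equation*}
with $h(0)=0$. The function $h$ is continuously differentiable with $h'(0)=0$, and $\tilde{\sC}=[0,1]\times\{0\}\subset\tilde{\sX}$. On the zero sets of the three channels, $\frac{\partial\Delta_i}{\partial x}f_\pi$ equals $0$, $1$ and $0$, respectively. Hence $\Delta$ is a DSM.

For $x\in(0,1]$ and $c=h(x)$, every admissible input $(u,w)$ gives
\begin{equation*}
  \dot{\Delta}_1=\frac{h(x)}{x^2}(u-x)\leq-\frac{h(x)}{x}=-c\ln(1/c).
\end{equation*}
Any class $\cK$ function that makes $\Delta$ a CBF is therefore at least $c\ln(1/c)$ on $(0,1/e]$, and cannot be Lipschitz at zero. In particular, Theorem \ref{thm:main} cannot be proved by choosing a large constant gain.

The formula matches this lower bound up to a constant. On $\tilde{\sC}$, we have $d_2=d_3=0$ and $d_1=\sigma(\Delta_1)$, where $\sigma(0)=0$, $\sigma(c)=c\ln(1/c)$ on $(0,1/e]$, and $\sigma(c)=1/e$ for larger $c$. This $\sigma$ is concave and nondecreasing, so Proposition \ref{prop:size} gives $\alpha(c)\leq 3c\ln(1/c)$ on $(0,1/e]$.

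\section{Conclusion}\label{sec:conclusion}
The theorem of Freire and Nicotra that DSMs are CBFs follows from the single formula \eqref{eq:alpha}. Each defining property of a DSM has one role in the argument: the boundary condition removes the singularity of the quotient, compactness passes continuity to the maximum, and the inclusion $\tilde{\sC}\subset\tilde{\sX}$ makes the input admissible. Evaluating \eqref{eq:alpha} still requires a global maximization over the safe set, and computable upper bounds for specific classes of margins are a natural next step.

\end{document}
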